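# Beyond $1/\sqrt T$ with the Stochastic Polyak Stepsize: A Tuning-Free Variable Metric and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\texttt{SPS}_+$ method of Garrigos, Gower and Schaipp sets the step size of SGD from the sampled loss at a solution. On $G$-Lipschitz star-convex losses it converges at the rate $GD/\sqrt T$, where $D$ is the initial distance to that solution. We show that the same information allows faster rates.

We introduce $\texttt{VSPS}$, a variable metric version of $\texttt{SPS}_+$ with no tunable parameter. It keeps the Lipschitz and smooth rates of $\texttt{SPS}_+$ with the same constants, and it also converges at the rate $14GD\sqrt d/T$ in dimension $d$. For smooth losses with bounded gradients at the solution, it converges at the rate $O(1/T)$ without interpolation. Both results come from one pathwise bound, which adapts to the smallest ellipsoid containing the observed gradients. This bound also gives faster rates for heavy-tailed gradients, and dimension-free rates under spectral decay. We prove matching lower bounds.

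The method has two shortcomings: it maintains a matrix and a list of past gradients, and it still needs the sampled losses at a solution.

## 1 Introduction

We study the problem
$$
w^*\in\operatorname*{argmin}_{w\in\mathbb R^d} f(w),\qquad f(w):=\mathbb E_{x\sim\mathcal D}[f_x(w)], \tag{1}
$$
which includes empirical risk minimization. We assume that $f_x(w)$ is integrable for every $w$. We fix a minimizer $w^*$ and a starting point $w^0$, and write $f_*:=f(w^*)$ and $D:=\|w^0-w^*\|$. The following assumption is in force throughout.

**Assumption 1.1 (Star-convex losses).** There is a measurable map $g_x(w)$, for instance a gradient or a subgradient, such that
$$
f_x(w^*)\ge f_x(w)+\langle g_x(w),w^*-w\rangle\qquad\text{for all } x,w. \tag{2}
$$

At iteration $t$ we draw $x_t\sim\mathcal D$ independently and observe
$$
g_t:=g_{x_t}(w^t),\qquad h_t:=\big(f_{x_t}(w^t)-f_{x_t}(w^*)\big)_+ .
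$$
If $h_t>0$ then $g_t\ne0$, and we read $0/0$ as $0$. We measure the error by
$$
\mathcal E_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[f(w^t)-f_*\big].
$$
It bounds $\min_{t<T}\mathbb E[f(w^t)-f_*]$, and also the expected error of the averaged iterate when $f$ is convex.

The $\texttt{SPS}_+$ method is the iteration $w^{t+1}=w^t-h_tg_t/\|g_t\|^2$. Theorem 2.3 of [GGS23] gives it the rate $GD/\sqrt T$ for $G$-Lipschitz losses, and the rate $2LD^2/T$ for $L$-smooth losses under interpolation. Gower et al. [Gow+25] extended this for convex losses. If
$$
\mathbb E\|g_x(w)\|^2\le a\,(f(w)-f_*)+b\qquad\text{on }\ \mathbb B:=\{w:\|w-w^*\|\le D\}, \tag{3}
$$
then the averaged iterate has expected error at most $aD^2/T+D\sqrt{b/T}$.

With stochastic gradients alone, the order $GD/\sqrt T$ cannot be improved even when $d=1$ [NY83]. But $\texttt{SPS}_+$ also sees $f_x(w^*)$. Our goal is to find the optimal rates given this extra information, and to reach them with a single method that needs no tuning.

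### 1.1 Sampled Losses as Cutting Planes

When $h_t>0$, inequality (2) says that
$$
\ell_t(w^*)\le0,\qquad\text{where}\quad \ell_t(w):=h_t+\langle g_t,w-w^t\rangle. \tag{4}
$$
The sample is random, but the halfspace $\{\ell_t\le0\}$ contains $w^*$ with certainty. $\texttt{SPS}_+$ projects onto this halfspace and then forgets it. Our method records it in a metric. The table lists the resulting rates up to constants, with $m:=\min\{d,T\}$.

| Setting | Known for $\texttt{SPS}_+$ | $\texttt{VSPS}$ (Theorem 3.1) |
|---|---|---|
| $G$-Lipschitz | $\dfrac{GD}{\sqrt T}$ | $\dfrac{GD\sqrt m}{T}$ |
| $L$-smooth, $\lVert\nabla f_x(w^*)\rVert\le G_*$ | $\dfrac{LD^2}{T}+\dfrac{G_*D}{\sqrt T}$ | $\dfrac{LD^2}{T}+\dfrac{G_*D\sqrt m}{T}$ |
| $\mathbb E\lVert g_x\rVert^q\le G^q$, $q>2$ | $\dfrac{GD}{\sqrt T}$ | $\dfrac{GD}{\sqrt T}\Big(\dfrac mT\Big)^{\frac12-\frac1q}$ |
| $G$-Lipschitz, second-moment spectrum $G^2i^{-\beta}$, $\beta>1$, any $d$ | $\dfrac{GD}{\sqrt T}$ | $\dfrac{GD}{T^{1-1/(2\beta)}}$ |

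Section 4 gives lower bounds that match the last column. It also shows that $\texttt{SPS}_+$ itself cannot beat the order $GD/\sqrt T$, even when $d=2$.

### 1.2 Background

The step size is due to Polyak [Pol87], and its stochastic versions were popularized by [BZK20, Loi+21]. The best guarantees we know for (1) given the values $f_x(w^*)$ are those of [GGS23, Gow+25, OD25]. Without interpolation or a growth condition, they are of order $1/\sqrt T$. In the deterministic setting, Polyak steps with memory are studied in [DB23], and variable metrics for subgradient methods go back to Shor [Sho85].

Our tools come from the cutting-plane game of [Gol+21]. There a learner who knows a radius $R\ge D$ receives unit vectors $u_t$ with $\langle u_t,w^t-w^*\rangle\ge0$, and pays the sum of these numbers. Cai et al. [Cai+26] obtained a total cost of $O(Rd)$, and also a rank-adaptive variant. Sakaue [Sak26a] reached the order $\sqrt d$ in the related problem of online inverse optimization. Gupta et al. [Gup+26] then proved the bound $6.4R\sqrt d$ for the game, and Zhou [Zho26] reduced the work per round. Related bounds of order $\sqrt d$ hold for small-loss regret [Sak26b] and for chasing nested convex bodies [Che26].

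Once (4) is observed, the order $\sqrt d/T$ for Lipschitz losses can be deduced from these works. For example, passing the rounds with $h_t>0$ to the method of [Gup+26] gives $\mathcal E_T\le6.4GR\sqrt d/T$. This needs $R$, is worse than $\texttt{SPS}_+$ when $d$ is large, and loses the dimension-free smooth rate.

Our main technical contribution is Theorem 2.5, which has none of these defects. It needs no problem constant, preserves the basic inequality of $\texttt{SPS}_+$ with constant one, and replaces $G\sqrt d$ by the size of the best ellipsoid in hindsight. This adaptivity is what yields the last three rows of the table.

We borrow three ingredients from [Gup+26]:

- revoking a metric update when the iterate leaves a slab;
- accounting for each update over its lifetime;
- the argument of Lemma 2.4 in the case $\mathbf M=\mathbf I$.

We add a Polyak stopping rule, slabs centered on the Polyak hyperplanes, and a minimum step size computed only from revoked updates. Growing a step size from observed progress is in the spirit of D-Adaptation [DM23]. Our restarts use the standard doubling trick.

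## 2 $\texttt{VSPS}$: A variable metric stochastic Polyak method

The method keeps a set $\mathcal A$ of *active* past iterations. Each $i\in\mathcal A$ has a step size $\gamma_i>0$ and a squared gradient length $v_i>0$. These define the metric
$$
\mathbf H_{\mathcal A}:=\mathbf I+\sum_{i\in\mathcal A}\frac{g_ig_i^\top}{2v_i}.
$$
An index $i$ stays active while the current point lies in the slab $\{|\ell_i|<2\gamma_iv_i\}$.

---

**Algorithm 1: $\texttt{VSPS}$**

**Input:** $w^0$. **Initialize:** $\mathcal A=\emptyset$, $X=0$, $Q=0$.

**For** $t=0,1,2,\dots$

1. Sample $x_t$ and compute $g_t,h_t$. If $h_t=0$, set $w^{t+1}=w^t$ and go to the next iteration.
2. Let $N=\|g_t\|^2+\sum_{i\in\mathcal A}v_i$. If $N>Q$, *restart*: set $Q=2N$, $\mathcal A=\emptyset$ and $X=0$.
3. Set $\alpha_t=X/(4Q)$, $w=w^t$ and $\gamma=0$.
4. **While** $\ell_t(w)>0$ or $\gamma<\alpha_t$:
   - Let $p=\mathbf H_{\mathcal A}^{-1}g_t$ and $\theta_1=\max\{\ell_t(w)/\langle g_t,p\rangle,\ \alpha_t-\gamma\}$.
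   - Let $\theta_2=\inf\{\theta>0:\ |\ell_i(w-\theta p)|=2\gamma_iv_i\text{ for some }i\in\mathcal A\}$, with $\inf\emptyset=\infty$.
   - With $\theta=\min\{\theta_1,\theta_2\}$, update $w\leftarrow w-\theta p$ and $\gamma\leftarrow\gamma+\theta$.
   - *Revoke* each $i\in\mathcal A$ with $|\ell_i(w)|=2\gamma_iv_i$: remove it from $\mathcal A$ and add $h_i$ to $X$.
5. Set $w^{t+1}=w$, $\gamma_t=\gamma$ and $v_t=\langle g_t,\mathbf H_{\mathcal A}^{-1}g_t\rangle$. Then add $t$ to $\mathcal A$.

---

We analyse one iteration, then the iterations between two restarts, and then the whole run. Proofs that are not given in the text are in Appendix B.

### 2.1 Projection viewpoint

If $\alpha_t=0$ and nothing is revoked, then $w^{t+1}$ is the projection of $w^t$ onto $\{\ell_t\le0\}$ in the metric $\mathbf H_{\mathcal A}$. If moreover $\mathcal A=\emptyset$, this is the $\texttt{SPS}_+$ update.

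In general, step 4 traces a piecewise linear path $w_t(u)$ from $w^t$ to $w^{t+1}$, where $u\in[0,\gamma_t]$ is the step size used so far. The minimum step size $\alpha_t$ may carry this path past the hyperplane $\{\ell_t=0\}$.

**Lemma 2.1 (One iteration).** *The loop in step 4 terminates, and the current point lies in the slab of every active index after each pass and after step 5. If $h_t>0$, then $0<v_t\le\|g_t\|^2$ and $\gamma_t\ge\max\{\alpha_t,h_t/v_t\}$. Moreover, there is an overshoot $o_t$ with*
$$
0\le o_t\le\min\{\alpha_t,\ \gamma_t-h_t/v_t\}
$$
*such that*
$$
-v_to_t\le\ell_t(w^{t+1})\le0,\qquad 2\int_0^{\gamma_t}\ell_t(w_t(u))\,du\ \ge\ \frac{h_t^2}{v_t}-v_to_t^2. \tag{5}
$$

**Remark 2.2 (Cost).** An iteration uses one sample and one gradient. Each pass through the loop ends the iteration or revokes an index, so $T$ iterations make at most $2T$ passes. Maintaining $\mathbf H_{\mathcal A}^{-1}$ by rank-one updates, the average cost is $O(d^2+dT)$ arithmetic operations per iteration, against $O(d)$ for $\texttt{SPS}_+$.

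### 2.2 Star convex viewpoint

The Polyak step minimizes the bound on $\|w^{t+1}-w^*\|^2$ given by star-convexity, so overshooting weakens that bound. Revoking an index, on the other hand, strengthens it. Since $X$ counts only revoked indices, every overshoot is paid for by these gains.

An *epoch* consists of an iteration with a restart and all later iterations before the next restart. The value of $Q$ is constant during an epoch.

**Lemma 2.3 (One epoch).** *Suppose that an epoch with value $Q$ starts at iteration $t_0$ and contains the iterations $t_0,\dots,t_1-1$. Then*
$$
\|w^{t_0}-w^*\|^2-\|w^{t_1}-w^*\|^2\ \ge\ \max\left\{\sum_{t=t_0}^{t_1-1}\frac{h_t^2}{\|g_t\|^2},\ \ \frac1{12Q}\Big(\sum_{t=t_0}^{t_1-1}h_t\Big)^2\right\}. \tag{6}
$$

The first term is the progress guaranteed by $\texttt{SPS}_+$. The second is the progress of a single Polyak step with loss gap $\sum_th_t$ and squared gradient norm $12Q$.

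### 2.3 An online viewpoint

It remains to bound $Q$. For a sequence of vectors $g=(g_0,\dots,g_{T-1})$, define
$$
\rho(g):=\min\Big\{\sqrt{\operatorname{tr}\mathbf M}\ :\ \mathbf M\succeq g_tg_t^\top\ \text{ for all }t<T\Big\}.
$$
Thus $\rho(g)^2$ is the smallest sum of squared semi-axes of a centered ellipsoid that contains every $g_t$. By Lemma A.1 it is at most $\sum_t\|g_t\|^2$, and also at most $d\max_t\|g_t\|^2$.

**Lemma 2.4 (Size of the active set).** *At any time, if $\mathbf M\succeq0$ satisfies $\mathbf M\succeq g_ig_i^\top$ for all $i\in\mathcal A$, then $\sum_{i\in\mathcal A}v_i\le3\operatorname{tr}\mathbf M$.*

The next theorem does not require the samples to be random.

**Theorem 2.5 (Pathwise bounds).** *For every sequence of samples and every $T\ge1$, the iterates of $\texttt{VSPS}$ satisfy*
$$
\|w^T-w^*\|^2+\sum_{t=0}^{T-1}\frac{h_t^2}{\|g_t\|^2}\le D^2 \tag{7}
$$
*and*
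$$
\sum_{t=0}^{T-1}h_t\ \le\ D\,\min\left\{\Big(\sum_{t=0}^{T-1}\|g_t\|^2\Big)^{1/2},\ \ 14\,\rho(g)\right\}. \tag{8}
$$

*Proof.* The iterate does not move until the first iteration with $h_t>0$, and that iteration is a restart. Split the iterations from there up to $T-1$ into epochs. Let $Q_k$ be the value of $Q$ in epoch $k$, and let $\Delta_k$ be the left-hand side of (6) for that epoch. Then $\sum_k\Delta_k=D^2-\|w^T-w^*\|^2$.

Summing the first bound in (6) gives (7). The first bound in (8) follows from (7) by Cauchy–Schwarz.

Let $\mathbf M$ attain $\rho(g)$. Since $\|g_t\|^2\le\operatorname{tr}\mathbf M$, Lemma 2.4 shows that $N\le4\rho(g)^2$ in step 2. Hence $Q_k\le8\rho(g)^2$. Also $Q_{k+1}>2Q_k$, so $\sum_kQ_k\le16\rho(g)^2$. The second bound in (6) now gives
$$
\sum_{t<T}h_t\le\sum_k\sqrt{12Q_k\Delta_k}\le\Big(12\sum_kQ_k\Big)^{1/2}\Big(\sum_k\Delta_k\Big)^{1/2}\le\sqrt{192}\,\rho(g)D\le14\rho(g)D.\qquad\square
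$$

## 3 Convergence analysis

We now state the main result. All of its bounds hold for the same run of the method, at every horizon.

**Theorem 3.1 (Convergence of $\texttt{VSPS}$).** *Under Assumption 1.1, the iterates of $\texttt{VSPS}$ stay in $\mathbb B$, and the following hold for every $T\ge1$.*

1. *If $\|g_x(w)\|\le G$ on $\mathbb B$, then*
$$
\mathcal E_T\le GD\,\min\Big\{\frac1{\sqrt T},\ \frac{14\sqrt d}{T}\Big\}. \tag{9}
$$

2. *If every $f_x$ is $L$-smooth, $g_x=\nabla f_x$ and $\sigma_*^2:=\mathbb E\|\nabla f_x(w^*)\|^2<\infty$, then*
$$
\mathcal E_T\le\frac{2LD^2}{T}+\frac{2\sigma_*D}{\sqrt T}. \tag{10}
$$
*If moreover $\nabla f_x(w^*)\nabla f_x(w^*)^\top\preceq\mathbf M_*$ almost surely, then*
$$
\mathcal E_T\le\frac{392LD^2+28D\sqrt{\operatorname{tr}\mathbf M_*}}{T}. \tag{11}
$$

3. *If $\mathbb E\|g_x(w)\|^q\le G^q$ on $\mathbb B$ for some $q\in[2,\infty)$, then*
$$
\mathcal E_T\le\frac{GD}{\sqrt T}\,\min\Big\{1,\ 20\Big(\frac dT\Big)^{\frac12-\frac1q}\Big\}. \tag{12}
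$$

4. *If $\|g_x(w)\|\le G$ and $\mathbb E[g_x(w)g_x(w)^\top]\preceq\boldsymbol\Sigma$ on $\mathbb B$, where $\boldsymbol\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, then*
$$
\mathcal E_T\le\frac{20D}{T}\Big(\sum_{i=1}^d\min\{G^2,T\lambda_i\}\Big)^{1/2}. \tag{13}
$$

5. *If (3) holds with $a,b\ge0$, then $\mathcal E_T\le aD^2/T+D\sqrt{b/T}$.*

*Proof.* The iterates stay in $\mathbb B$ by (7). Let $Z:=T\mathcal E_T$. Since $x_t$ is independent of $w^t$, we have $\mathbb E[h_t\mid w^t]\ge f(w^t)-f_*$. Taking expectations in (8) and using Jensen's inequality,
$$
Z\le D\Big(\sum_{t<T}\mathbb E\|g_t\|^2\Big)^{1/2}\qquad\text{and}\qquad Z\le14D\,\mathbb E[\rho(g)]. \tag{14}
$$

*Item 1.* Use $\|g_t\|\le G$ and $\rho(g)\le G\sqrt d$ in (14).

*Item 2.* Write $g_t=g_t^*+e_t$ with $g_t^*:=\nabla f_{x_t}(w^*)$. By Lemma A.2, $Z$ is finite and $\sum_t\mathbb E\|e_t\|^2\le2LZ$. Minkowski's inequality in the first part of (14) gives
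$$
Z\le\sqrt{2LD^2Z}+\sigma_*D\sqrt T .
$$
Lemma A.1 gives $\rho(g)\le\sqrt{\operatorname{tr}\mathbf M_*}+(\sum_t\|e_t\|^2)^{1/2}$. The second part of (14) therefore gives
$$
Z\le\sqrt{392LD^2Z}+14D\sqrt{\operatorname{tr}\mathbf M_*}.
$$
Since $\sqrt{cZ}\le(c+Z)/2$, an inequality $Z\le\sqrt{cZ}+c'$ implies $Z\le c+2c'$. This proves (10) and (11).

*Item 3.* The first bound follows from (14) and $\mathbb E\|g_t\|^2\le G^2$. For the second we may assume $G>0$. Let $\kappa:=G(T/d)^{1/q}$ and
$$
\mathbf M:=\kappa^2\mathbf I+\sum_{t<T:\ \|g_t\|>\kappa}g_tg_t^\top .
$$
Then $\mathbf M\succeq g_tg_t^\top$ for all $t<T$, and $\mathbb E\operatorname{tr}\mathbf M\le d\kappa^2+TG^q\kappa^{2-q}=2d\kappa^2$. Hence $Z\le14\sqrt2\,D\kappa\sqrt d\le20D\kappa\sqrt d$, which is the claim.

*Item 4.* Let $r$ be the number of eigenvalues with $T\lambda_i\ge G^2$, and let $\mathbf P$ project onto the span of the corresponding eigenvectors. By Lemma A.1,
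$$
\rho(g)\le G\sqrt r+\Big(\sum_{t<T}\|(\mathbf I-\mathbf P)g_t\|^2\Big)^{1/2}.
$$
Therefore
$$
\mathbb E[\rho(g)]\le G\sqrt r+\Big(T\sum_{i>r}\lambda_i\Big)^{1/2}\le\Big(2\sum_{i=1}^d\min\{G^2,T\lambda_i\}\Big)^{1/2},
$$
and (14) gives (13).

*Item 5.* By (2) and (3), the gap $\delta=f(w)-f_*$ satisfies $\delta^2\le D^2(a\delta+b)$ on $\mathbb B$. So it is bounded there, and $Z$ is finite. Now (14) gives $Z^2\le D^2(aZ+bT)$, and hence $Z\le aD^2+D\sqrt{bT}$. $\square$

Interpolation implies $\sigma_*=0$. So (9) and (10) contain both rates of [GGS23, Theorem 2.3] with the same constants, and item 5 does the same for the bound of [Gow+25] quoted above. We do not claim that $\|w^t-w^*\|$ decreases at every step, as it does for $\texttt{SPS}_+$. We retain the summed form (7) of that property.

The bound (9) improves on $GD/\sqrt T$ once $T>196d$. It also shows that $\sum_{t\ge0}(f(w^t)-f_*)$ has finite expectation, so $f(w^t)\to f_*$ almost surely.

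The bound (11) removes the interpolation assumption from the $O(1/T)$ rate. If $\|\nabla f_x(w^*)\|\le G_*$, we can take $\operatorname{tr}\mathbf M_*=dG_*^2$. For an average of $n$ losses we can also take $\mathbf M_*=\sum_i\nabla f_i(w^*)\nabla f_i(w^*)^\top$, whose trace is $n\sigma_*^2$.

The bound (13) shows that the gain is not confined to small dimensions. If $\lambda_i\le G^2i^{-\beta}$ with $\beta>1$, the sum in (13) is $O_\beta(G^2T^{1/\beta})$. The rate is then $O_\beta(GD\,T^{-1+1/(2\beta)})$ for every $d$. For a linear model with a $1$-Lipschitz loss, $\boldsymbol\Sigma$ can be taken to be the second moment matrix of the features.

Because $\texttt{VSPS}$ adapts to $D$, running it in stages also exploits quadratic growth. For comparison, the rate known for $\texttt{SPS}_+$ under strong convexity is $O(1/T)$ [Gow+25].

**Corollary 3.2 (Quadratic growth).** *Let $f$ be convex. Suppose that $\|g_x(w)\|\le G$ and $f(w)-f_*\ge\frac\mu2\|w-w^*\|^2$ on $\mathbb B$, with $\mu>0$. Let $y^0=w^0$, and let $y^{k+1}$ be the average of the first $2^k$ query points of a fresh run of $\texttt{VSPS}$ from $y^k$. For $K\ge1$, after $T=2^K-1$ samples,*
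$$
\mathbb E[f(y^K)-f_*]\le\frac{6272\,G^2d}{\mu T^2}.
$$

## 4 Lower bounds

First, a change of method is necessary. The classical zigzag example shows that no analysis of $\texttt{SPS}_+$ can give (9).

**Proposition 4.1.** *For all $G,D>0$ and $T\ge1$, there is a convex $G$-Lipschitz problem in dimension $2$, with a single loss and initial distance $D$, on which every convex combination $\hat w$ of the $\texttt{SPS}_+$ iterates $w^0,\dots,w^T$ satisfies*
$$
f(\hat w)-f_*\ge \frac{GD}{2\sqrt{e(T+1)}}.
$$

Next we allow an arbitrary, possibly randomized, *learner*. It draws $T$ samples, sees the whole function $f_{x_t}$ and the number $f_{x_t}(w^*)$ for each of them, and returns a point $\hat w$. It may know all problem constants.

**Theorem 4.2 (Minimax lower bounds).** *Let $d,T\ge1$, $m=\min\{d,T\}$ and $D>0$. For every learner and each class below, there is a problem in the class with convex losses and $\|w^0-w^*\|=D$ on which $\mathbb E[f(\hat w)-f_*]$ is at least the stated amount.*

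1. *The class of item 3 of Theorem 3.1, or that of item 1 with $q=\infty$:*
$$
\frac{GD}{4\sqrt T}\Big(\frac mT\Big)^{\frac12-\frac1q}.
$$

2. *The class of item 4:*
$$
\frac D{4T}\Big(\sum_{i=1}^m\min\{G^2,T\lambda_i\}\Big)^{1/2}.
$$

3. *$L$-smooth losses with $\|\nabla f_x(w^*)\|\le G_*$, where $G_*\sqrt m\le4LDT$:*
$$
\max\Big\{\frac{LD^2}{8T},\ \frac{G_*D\sqrt m}{16T}\Big\}.
$$

Thus (9) and (12) are optimal up to absolute constants for all $d$ and $T$. The smaller of (10) and (11) is optimal in the stated range. Outside that range, $G_*D\sqrt m/T$ exceeds the trivial bound $LD^2/2$. The bound (13) is optimal for every spectrum when $T\ge d$, and for the spectrum $\lambda_i=G^2i^{-\beta}$ in every dimension, up to a constant depending on $\beta$.

The proof combines the hidden signs used in [Sak+25] with the rare samples of [Ehr+89].

## A Auxiliary Lemmas

**Lemma A.1 (Properties of $\rho$).** *For sequences $g$ and $e$ of $T$ vectors:*

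1. *$\rho(g)^2\le\sum_t\|g_t\|^2$.*
2. *If all $g_t$ lie in a subspace of dimension $r$ and $\|g_t\|\le G$, then $\rho(g)\le G\sqrt r$.*
3. *$\rho(g+e)\le\rho(g)+\rho(e)$.*

*Proof.* For item 1 take $\mathbf M=\sum_tg_tg_t^\top$. For item 2 take $G^2$ times the orthogonal projection onto the subspace. For item 3, convexity of the square gives
$$
(g_t+e_t)(g_t+e_t)^\top\preceq\frac{g_tg_t^\top}{\theta}+\frac{e_te_t^\top}{1-\theta}\qquad\text{for }\theta\in(0,1).
$$
Hence $\rho(g+e)^2\le\rho(g)^2/\theta+\rho(e)^2/(1-\theta)$. The infimum over $\theta$ is $(\rho(g)+\rho(e))^2$. $\square$

The next inequality is standard for convex losses. We check that star-convexity suffices.

**Lemma A.2 (Smoothness inequality).** *Under the hypotheses of item 2 of Theorem 3.1, every $w$ satisfies $f(w)-f_*\le\frac L2\|w-w^*\|^2$ and*
$$
\mathbb E\|\nabla f_x(w)-\nabla f_x(w^*)\|^2\le2L(f(w)-f_*).
$$

*Proof.* Let $\phi_x(w):=f_x(w)-f_x(w^*)-\langle\nabla f_x(w^*),w-w^*\rangle$. By (2), the function
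$$
s\mapsto\frac{f_x(w^*+s(w-w^*))-f_x(w^*)}{s}
$$
has a nonnegative derivative on $(0,\infty)$. Comparing $s=1$ with $s\downarrow0$ gives $\phi_x\ge0$.

Since $\phi_x$ is $L$-smooth,
$$
0\le\phi_x\big(w-\tfrac1L\nabla\phi_x(w)\big)\le\phi_x(w)-\tfrac1{2L}\|\nabla\phi_x(w)\|^2,\qquad \phi_x(w)\le\tfrac L2\|w-w^*\|^2 .
$$
Now $f(w)-f_*=\langle\mathbb E\nabla f_x(w^*),w-w^*\rangle+\mathbb E\phi_x(w)$. The last term is $O(\|w-w^*\|^2)$ and $w^*$ minimizes $f$, so $\mathbb E\nabla f_x(w^*)=0$. Hence $\mathbb E\phi_x(w)=f(w)-f_*$, and both claims follow by taking expectations. $\square$

## B Missing Proofs

### B.1 Proof of Lemma 2.1

We argue by induction. Suppose that the current point lies in every active slab at the start of a pass. Then $\theta_2>0$, and the loop condition gives $\theta_1>0$. The pass stops no later than the first slab boundary, and it revokes the indices whose boundary is reached. So the point still lies in every active slab.

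If $\theta=\theta_1$, the loop ends. Otherwise $\mathcal A$ loses an element. The loop therefore terminates.

During the loop $\mathbf H_{\mathcal A}$ only decreases, and it always dominates $\mathbf I$. So in every pass
$$
0<\langle g_t,p\rangle\le v_t\le\|g_t\|^2 .
$$
The function $\psi(u):=\ell_t(w_t(u))$ is thus continuous and piecewise linear, with slopes in $[-v_t,0)$. It satisfies $\psi(0)=h_t>0$ and $\psi(\gamma_t)\le0$. Let $u_t$ be its unique zero. The bound on the slopes gives $u_t\ge h_t/v_t$.

By the choice of $\theta_1$, the loop stops at the first $u$ with $\psi(u)\le0$ and $u\ge\alpha_t$. Hence $\gamma_t=\max\{u_t,\alpha_t\}$, and $o_t:=\gamma_t-u_t$ satisfies the stated bounds. Moreover,
$$
\psi(u)\ge(h_t-v_tu)_+\ \text{ on }[0,u_t],\qquad \psi(u)\ge-v_t(u-u_t)\ \text{ on }[u_t,\gamma_t].
$$
Evaluating at $\gamma_t$ and integrating give (5).

Finally, $|\ell_t(w^{t+1})|\le v_to_t<2\gamma_tv_t$, so $w^{t+1}$ lies in the slab of the new index $t$. $\square$

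### B.2 Proof of Lemma 2.3

Consider the indices $i\in[t_0,t_1)$ with $h_i>0$. Let $\mathcal R$ be the set of those revoked by the end of iteration $t_1-1$, and let $\mathcal S$ be the set of those still active at that time. Put
$$
X:=\sum_{i\in\mathcal R}h_i,\qquad B:=\sum_{i\in\mathcal R}\gamma_ih_i,\qquad E_{\mathcal R}:=\sum_{i\in\mathcal R}\frac{h_i^2}{v_i},\qquad E_{\mathcal S}:=\sum_{i\in\mathcal S}\frac{h_i^2}{v_i}.
$$
Lemma 2.1 gives $B\ge E_{\mathcal R}$.

Let $\mathcal A_j$ be the active set just after step 2 of iteration $j$. That step and $v_j\le\|g_j\|^2$ ensure
$$
\sum_{i\in\mathcal A_j\cup\{j\}}v_i\le Q\qquad\text{for all }j\in\mathcal R\cup\mathcal S. \tag{15}
$$
Taking the last such $j$ shows that $\sum_{i\in\mathcal S}v_i\le Q$.

**Step 1: the contribution of one index.** For $i\in\mathcal R$, let $z_i$ be the point at which $i$ is revoked. For the analysis, we remove each $i\in\mathcal S$ at the final point $z_i:=w^{t_1}$. By Lemma 2.1, $|\ell_i(z_i)|\le2\gamma_iv_i$, with equality for $i\in\mathcal R$.

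We track
$$
V:=\langle w-w^*,\mathbf H_{\mathcal A}(w-w^*)\rangle .
$$
The active set is empty at both ends. So $V$ starts at $\|w^{t_0}-w^*\|^2$ and ends at $\|w^{t_1}-w^*\|^2$.

Let $c_i:=-\ell_i(w^*)$, which is nonnegative by (4). Then $\langle g_i,w-w^*\rangle=\ell_i(w)+c_i$ for all $w$. Every change of $V$ is of one of the following three kinds, for some index $i$.

- Along each segment of the path of iteration $i$, we have $dV/du=-2(\ell_i(w_i(u))+c_i)$. By (5), these segments change $V$ in total by at most $-2\gamma_ic_i-h_i^2/v_i+v_io_i^2$.
- Adding $i$ to $\mathcal A$ changes $V$ by $(\ell_i(w^{i+1})+c_i)^2/(2v_i)$.
- Removing $i$ from $\mathcal A$ changes $V$ by $-(\ell_i(z_i)+c_i)^2/(2v_i)$.

Let $\Lambda_i$ be the sum of these three changes. The terms in $c_i^2$ cancel, leaving
$$
\Lambda_i\le c_i\Big(\frac{\ell_i(w^{i+1})-\ell_i(z_i)}{v_i}-2\gamma_i\Big)-\frac{h_i^2}{v_i}+v_io_i^2+\frac{\ell_i(w^{i+1})^2-\ell_i(z_i)^2}{2v_i}.
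$$
The coefficient of $c_i$ is nonpositive, because $\ell_i(w^{i+1})\le0$ and $|\ell_i(z_i)|\le2\gamma_iv_i$. Using $|\ell_i(w^{i+1})|\le v_io_i$, we obtain
$$
\Lambda_i\le-\frac{h_i^2}{v_i}+\frac32v_io_i^2-\frac{\ell_i(z_i)^2}{2v_i}.
$$

If $i\in\mathcal R$, then $\ell_i(z_i)^2/(2v_i)=2\gamma_i^2v_i$ and $\frac32v_io_i^2\le2v_i\gamma_i(\gamma_i-h_i/v_i)$. Hence
$$
\Lambda_i\le-\frac{h_i^2}{v_i}-2\gamma_ih_i .
$$

If $i\in\mathcal S$, then $o_i\le\alpha_i\le X/(4Q)$, since the counter in the algorithm only increases during an epoch. Hence
$$
\Lambda_i\le-\frac{h_i^2}{v_i}+\frac{3X^2}{32Q^2}\,v_i .
$$

Let $\Delta$ denote the left-hand side of (6). Since $\Delta=-\sum_i\Lambda_i$ and $\sum_{i\in\mathcal S}v_i\le Q$,
$$
\Delta\ge E_{\mathcal S}+E_{\mathcal R}+2B-\frac{3X^2}{32Q}. \tag{16}
$$

**Step 2: the revoked indices pay for the last term.** Fix $j\in\mathcal R$. An index $i\in\mathcal R$ with $i\le j$ was either revoked before iteration $j$, or belongs to $\mathcal A_j\cup\{j\}$.

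By step 3 of the algorithm, the values $h_i$ of the first kind sum to $4Q\alpha_j\le4Q\gamma_j$. By Cauchy–Schwarz and (15), those of the second kind sum to at most $\sqrt{QE_{\mathcal R}}$. Therefore
$$
X^2\le2\sum_{j\in\mathcal R}h_j\sum_{i\in\mathcal R,\ i\le j}h_i\le8QB+2X\sqrt{QE_{\mathcal R}}\le8QB+\frac{X^2}4+4QE_{\mathcal R}.
$$
Rearranging gives
$$
\frac{3X^2}{32Q}\le B+\frac{E_{\mathcal R}}2. \tag{17}
$$

**Step 3: conclusion.** Combining (16) and (17),
$$
\Delta\ge E_{\mathcal S}+B+\frac{E_{\mathcal R}}2. \tag{18}
$$
Since $B\ge E_{\mathcal R}$ and $v_i\le\|g_i\|^2$, this proves the first bound in (6).

Using (17) in (18) gives $\Delta\ge E_{\mathcal S}+3X^2/(32Q)$. Two applications of Cauchy–Schwarz then yield
$$
\sum_{t=t_0}^{t_1-1}h_t\le\sqrt{QE_{\mathcal S}}+X\le\Big(Q+\frac{32Q}3\Big)^{1/2}\Big(E_{\mathcal S}+\frac{3X^2}{32Q}\Big)^{1/2}\le\sqrt{12Q\Delta}.
$$
This is the second bound in (6). $\square$

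### B.3 Proof of Lemma 2.4

Write $\mathcal A=\{i_1<\dots<i_n\}$. Let $\mathbf H_k:=\mathbf H_{\{i_1,\dots,i_k\}}$ and $\mathbf H_0:=\mathbf I$. Fix $k$, and put
$$
i:=i_k,\qquad p:=\mathbf H_{k-1}^{-1}g_i,\qquad \bar v:=\langle g_i,p\rangle .
$$
A removed index never returns, so $i_1,\dots,i_{k-1}$ were active when $v_i$ was computed. The metric at that moment dominated $\mathbf H_{k-1}$, and hence $v_i\le\bar v$.

The Sherman–Morrison formula gives $\mathbf H_k^{-1}=\mathbf H_{k-1}^{-1}-pp^\top/(2v_i+\bar v)$. Since $\mathbf M\succeq g_ig_i^\top$,
$$
\operatorname{tr}(\mathbf M\mathbf H_{k-1}^{-1})-\operatorname{tr}(\mathbf M\mathbf H_k^{-1})=\frac{\langle p,\mathbf Mp\rangle}{2v_i+\bar v}\ge\frac{\bar v^2}{3\bar v}\ge\frac{v_i}3 .
$$
Summing over $k$ and using $\operatorname{tr}(\mathbf M\mathbf H_n^{-1})\ge0$ proves the lemma. $\square$

### B.4 Proof of Corollary 3.2

By (7) and convexity of $\mathbb B$, all runs stay in $\mathbb B$. Let $r_k^2:=\mathbb E\|y^k-w^*\|^2$. Apply (9) conditionally on $y^k$, and use the convexity of $f$:
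$$
\frac\mu2r_{k+1}^2\le\mathbb E[f(y^{k+1})-f_*]\le14G\sqrt d\;2^{-k}r_k. \tag{19}
$$
Let $c:=28G\sqrt d/\mu$. We claim that $r_k\le4c\,2^{-k}$.

For $k=0$, inequality (2) gives $\frac\mu2D^2\le f(w^0)-f_*\le GD$, so $r_0\le2G/\mu\le4c$. If the claim holds for $k$, then (19) gives $r_{k+1}^2\le c\,2^{-k}r_k\le4c^2\,4^{-k}$, which is the claim for $k+1$.

Using (19) with $k=K-1$ gives $\mathbb E[f(y^K)-f_*]\le6272\,G^2d/(\mu4^K)$, and $4^K\ge T^2$. $\square$

### B.5 Proof of Proposition 4.1

Choose $\varphi\in(0,\pi/4)$ with $\sin2\varphi=1/\sqrt{T+1}$, and let
$$
f(w)=G\big(|w_1|\sin\varphi+|w_2|\cos\varphi\big),\qquad w^0=D(\cos\varphi,\sin\varphi),\qquad w^*=0 .
$$
At $w=r(\cos\varphi,\pm\sin\varphi)$ with $r>0$, the loss is $Gr\sin2\varphi$ and the gradient is $G(\sin\varphi,\pm\cos\varphi)$. The next $\texttt{SPS}_+$ iterate is therefore $r\cos2\varphi\,(\cos\varphi,\mp\sin\varphi)$.

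For $t\le T$ we have $(\cos2\varphi)^t\ge(1-\frac1{T+1})^{T/2}\ge e^{-1/2}$. Hence $\hat w_1\ge De^{-1/2}\cos\varphi$, and
$$
f(\hat w)\ge GDe^{-1/2}\sin\varphi\cos\varphi=\frac{GD}{2\sqrt{e(T+1)}}.\qquad\square
$$

### B.6 Proof of Theorem 4.2

Let $w^0=0$, let $x$ be uniform on $\{1,\dots,2T\}$, and draw signs $\varepsilon\in\{\pm1\}^m$ uniformly. Each construction below has two properties.

- There are fixed numbers $a_i\ge0$ with $\sum_{i\le m}a_i^2=D^2$ such that $w_i^*=\varepsilon_ia_i$ for $i\le m$, and $w_i^*=0$ for $i>m$.
- The pair $(f_x,f_x(w^*))$ depends on $\varepsilon$ only through $\varepsilon_x$, and not at all if $x>m$.

An index $i\le m$ is absent from the sample with probability $(1-\frac1{2T})^T\ge\frac12$. Conditionally on this event, $\varepsilon_i$ is uniform and independent of $\hat w$. Hence
$$
\mathbb E|\hat w_i-w_i^*|\ge\frac{a_i}2,\qquad \mathbb E(\hat w_i-w_i^*)^2\ge\frac{a_i^2}2. \tag{20}
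$$
We bound the error on average over $\varepsilon$. The same bound then holds for at least one $\varepsilon$.

*Items 1 and 2.* Let $G_1,\dots,G_m\ge0$ and $\Gamma^2:=\sum_iG_i^2$. We may assume $\Gamma>0$, since otherwise the claimed bound is zero. Take $a_i=DG_i/\Gamma$, and let
$$
f_x(w)=G_x|w_x-w_x^*|\ \text{ for }x\le m,\qquad f_x=0\ \text{ for }x>m .
$$
By (20), the error is at least $\frac1{2T}\sum_iG_ia_i/2=D\Gamma/(4T)$.

For item 1, choose $G_i=G(T/m)^{1/q}$. If $q<\infty$, then $\mathbb E\|g_x\|^q\le G^q/2$. If $q=\infty$, then $\|g_x\|\le G$.

For item 2, work in an eigenbasis of $\boldsymbol\Sigma$ and choose $G_i^2=\min\{G^2,T\lambda_i\}$. Then $\|g_x\|\le G$ and $\mathbb E[g_xg_x^\top]\preceq\boldsymbol\Sigma$.

In both cases $D\Gamma/(4T)$ is the stated bound.

*Item 3.* We use whichever of the following two constructions gives the larger bound.

First take $a_1=D$ and $f_1(w)=\frac L2(w_1-w_1^*)^2$, with $f_x=0$ for $x>1$. All gradients vanish at $w^*$, and (20) gives an error of at least $LD^2/(8T)$.

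Next, for $G_*>0$, let $\mu:=G_*\sqrt m/(4DT)$, so that $\mu\le L$. Take
$$
f_x(w)=\frac\mu2\|w\|^2-\frac{G_*}2\varepsilon_xw_x\ \text{ for }x\le m,\qquad f_x(w)=\frac\mu2\|w\|^2\ \text{ for }x>m .
$$
The minimizer of $f$ has $a_i=D/\sqrt m$, and the values $f_x(w^*)$ do not depend on $\varepsilon$. Also $\|\nabla f_x(w^*)\|\le\mu D+G_*/2\le G_*$. Since $f(\hat w)-f_*=\frac\mu2\|\hat w-w^*\|^2$, inequality (20) gives an error of at least
$$
\frac{\mu D^2}4=\frac{G_*D\sqrt m}{16T}.\qquad\square
$$
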